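# Estimating the Forgetting Rate of a Bernoulli Autoregressive Network from Fewer Observations than Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Dobrushin coefficients of a Bernoulli Autoregressive (BAR) chain decay at a geometric rate equal to the spectral radius of its system matrix. We ask whether this rate can be learned from a trajectory whose length $T$ is smaller than the number of nodes $p$. For undirected networks it can, with no sparsity assumption. When $T\le p/\mathrm{polylog}(p)$, we show that the minimax error is of exact order $(1-\log T/\log p)^2$. A fixed accuracy $\epsilon$ therefore costs $p^{1-\Theta(\sqrt\epsilon)}$ observations. For $T\ge p$ the minimax error is $\sqrt{p/T}$ up to logarithmic factors. The upper bound uses the nonnegativity of the Perron vector. The lower bound cuts a graph of large girth into trees by a sequence of undetectable edge switches.**

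***Index Terms*— Identification, Markov chains, Minimax risk, Positive systems, Spectral radius**

## I. Introduction

Finite-sample guarantees in system identification often involve a measure of how fast the system forgets its past. This measure depends on the unknown parameters. The usual way to estimate it is to identify the system first, which may take far more data than a single number should require.

We study this issue for the Bernoulli Autoregressive (BAR) model of [1], a noisy linear voter model on $p$ nodes with a nonnegative system matrix $\mathbf A$. Xie, Katselis, Beck and Srikant [2] bound the sample complexity of an indirect Maximum Likelihood Estimator for this model. Their bound involves the unknown Dobrushin coefficient of the chain, and their estimator is defined only when the trajectory length satisfies $T\ge p+1$. The $k$-step Dobrushin coefficient decays at the geometric rate $\rho(\mathbf A)$, the spectral radius of $\mathbf A$. We call $\rho(\mathbf A)$ the *forgetting rate*, and ask whether it can be learned before the estimator of [2] even exists.

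Existing general methods do not reach this regime. Estimators of the spectral gap or the contraction coefficients of an unstructured Markov chain [3]–[5] need a trajectory at least as long as the number of states, which is $2^p$ here. For linear systems, the spectral radius estimators of [6] rely on least squares and need at least as many samples as dimensions; see also [7] on inferring stability in high dimensions. For independent data, the spectrum of a covariance matrix can be estimated in Wasserstein distance from $o(p)$ samples [8]. Its largest eigenvalue cannot, because a bounded spike in an unknown direction is not reliably detectable [9].

Other results assume more about the network. The branching ratio of a population with scalar mean dynamics can be estimated from autocorrelations at several lags [10]. The edge density of an Erdős–Rényi network of binary chains can be estimated without recovering its edges [11]. Recovery of the whole network from voter dynamics is studied in [12], [13].

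In this note we assume only that $\mathbf A$ is symmetric and that the parameters obey bounds like those in [2, Lemma 2]. Our main result is that, for $T\le p/\mathrm{polylog}(p)$,

$$\inf_{\hat\rho}\ \sup_{\mathbf A,\mathbf c}\ E\,|\hat\rho-\rho(\mathbf A)|\ \asymp\ \Big(1-\frac{\log T}{\log p}\Big)^2 .$$

Thus every fixed accuracy is attainable with polynomially fewer observations than nodes, and the saving in the exponent is proportional to the square root of the accuracy. To our knowledge, neither a sublinear upper bound nor a matching lower bound was previously known for such a class. We also determine the error for $T\ge p$ up to logarithmic factors. Some restriction such as symmetry is necessary: directed networks require exponentially many observations.

## II. Preliminaries

The BAR chain has state $\mathbf X(k)\in\{0,1\}^p$. Given $\mathbf X(k)$, the entries of $\mathbf X(k+1)$ are independent, with

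$$X_i(k+1)\sim \mathrm{Ber}\big(\mathbf a_i^\top\mathbf X(k)+c_i\big).$$

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_p]^\top$ and $\rho=\rho(\mathbf A)$, and let $\pi$ be the stationary law. Fix $\eta\in(0,1/2)$ and set

$$\Theta_\eta=\big\{[\mathbf A,\mathbf c]:\ a_{ij}\ge0,\ \ c_i\ge\eta,\ \ \|\mathbf a_i\|_1+c_i\le1-\eta\quad\forall i,j\big\}.$$

Let $\Theta^{\rm s}_\eta$ be the subset on which $\mathbf A=\mathbf A^\top$. We observe $\{\mathbf X(k)\}_{k=0}^T$ and study the minimax risk

$$\mathcal R(p,T)=\inf_{\hat\rho}\ \sup_{\Theta_\eta^{\rm s}}\ E_\pi|\hat\rho-\rho| .$$

Positive constants $c,C$ may change from line to line. They, and the meaning of "$p$ large", depend only on $\eta$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

Let $r_k$ be the Dobrushin coefficient of the $k$-step kernel, that is, the largest total variation distance between two of its rows. The next two lemmas are standard.

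*Lemma 1:* On $\Theta_\eta$ we have $\rho^k\le r_k\le\mathbf 1^\top\mathbf A^k\mathbf 1$, so $r_k^{1/k}\to\rho$. On $\Theta^{\rm s}_\eta$ we have $r_k\le p\rho^k$.

*Proof:* Drive two copies of the chain with the same uniform random variables. Their vector of disagreement probabilities at time $k$ is at most $\mathbf A^k\mathbf 1$, which gives the upper bounds. Next let $\mathbf v\ge0$ be a left Perron vector with $\|\mathbf v\|_1=1$. The variable $\mathbf v^\top\mathbf X(k)$ lies in $[0,1]$, and its means from the initial states $\mathbf 1$ and $\mathbf 0$ differ by $\rho^k$. ∎

In particular, $1-\rho$ is the absolute spectral gap of the $2^p\times2^p$ transition matrix. Let $\boldsymbol\Gamma_j=\mathrm{Cov}_\pi(\mathbf X(j),\mathbf X(0))$ and $\boldsymbol\Sigma=\boldsymbol\Gamma_0$.

*Lemma 2:* On $\Theta_\eta^{\rm s}$ the following hold.

(a) $\boldsymbol\Gamma_j=\mathbf A^j\boldsymbol\Sigma$ and $\|\boldsymbol\Sigma\|\le\|\boldsymbol\Sigma\|_{1\to1}\le1/\eta$.

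(b) $\boldsymbol\Sigma-\frac\eta2\mathbf I$ is positive semidefinite and entrywise nonnegative.

(c) $E_\pi\exp(\mathbf u^\top(\mathbf X(0)-E_\pi\mathbf X(0)))\le\exp(\|\mathbf u\|^2/\eta)$ for all $\mathbf u$.

*Proof:* The innovations $\boldsymbol\xi(k)=\mathbf X(k)-\mathbf A\mathbf X(k-1)-\mathbf c$ are martingale differences with conditionally independent entries. Their covariance $\mathbf D$ is diagonal, with entries in $[\eta/2,1/4]$. We have

$$\mathbf X(k)-E_\pi\mathbf X(k)=\sum_{j\ge0}\mathbf A^j\boldsymbol\xi(k-j),\qquad \boldsymbol\Sigma=\sum_{j\ge0}\mathbf A^j\mathbf D\mathbf A^j .$$

Since $\|\mathbf A\|\le\|\mathbf A\|_{1\to1}\le1-2\eta$, parts (a) and (b) follow. Applying Hoeffding's lemma to each innovation gives (c). ∎

## III. Main Results

Let $\mathbf v_*\ge0$ be a unit Perron vector of $\mathbf A$, and let $\bar{\mathbf 1}=\mathbf 1/\sqrt p$. The upper bound rests on a dichotomy. If $\|\mathbf v_*\|_1$ is small, then $\mathbf v_*$ lies in a set that can be searched with few observations. If it is large, then $\bar{\mathbf 1}^\top\mathbf v_*=\|\mathbf v_*\|_1/\sqrt p$ is large, and the slowest mode is visible in the total number of active nodes.

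For an integer $1\le s\le p$ and a sufficiently large constant $C_1$, define

$$\mathcal K_s=\{\mathbf v:\|\mathbf v\|\le1,\ \|\mathbf v\|_1\le\sqrt s\},\qquad \Delta_s=C_1\sqrt{s/T}\,\log(pT).$$

Let $L=\lceil\log p\rceil$. Propositions 1–4 below are proved in the Appendix.

*Proposition 1:* Suppose that $\Delta_s\le1$. There are statistics $\hat{\boldsymbol\Gamma}_0,\dots,\hat{\boldsymbol\Gamma}_L$ such that, for any initial law and with probability at least $1-2/(pT)$,

$$\sup_{\mathbf u,\mathbf v\in\mathcal K_s}|\mathbf v^\top(\hat{\boldsymbol\Gamma}_j-\boldsymbol\Gamma_j)\mathbf u|\le\Delta_s,\qquad |\bar{\mathbf 1}^\top(\hat{\boldsymbol\Gamma}_j-\boldsymbol\Gamma_j)\bar{\mathbf 1}|\le\Delta_1\qquad\forall j\le L. \tag{1}$$

The first estimator looks for an approximate eigenvector in $\mathcal K_s$. Let $\hat\rho_{\rm loc}$ be the largest $\lambda\in[0,1]$ for which some unit vector $\mathbf v\in\mathcal K_s$ satisfies

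$$\sup_{\mathbf u\in\mathcal K_s}|\mathbf v^\top(\hat{\boldsymbol\Gamma}_1-\lambda\hat{\boldsymbol\Gamma}_0)\mathbf u|\le2\Delta_s. \tag{2}$$

If there is no such $\lambda$, set $\hat\rho_{\rm loc}=0$.

*Proposition 2:* There is a constant $c_0>0$ such that, on the event (1), $\hat\rho_{\rm loc}\le\rho+C\Delta_s^{c_0}$. When $s=p$, this holds with exponent $1$ in place of $c_0$. If $\|\mathbf v_*\|_1^2\le s$, then also $\hat\rho_{\rm loc}\ge\rho$.

The second estimator uses only the number of active nodes. Write

$$T=p^{1-\beta},\qquad \Lambda=\beta\log p,\qquad \epsilon=10^4\beta^2,$$

and suppose that $0<\beta\le1/100$. For a candidate rate $\lambda\in[\epsilon,1]$, put

$$d_\lambda=2\lceil2\Lambda\lambda/\epsilon\rceil,\qquad h_\lambda=6\Lambda\sqrt{\lambda/\epsilon}=0.06\sqrt\lambda\,\log p .$$

The autocovariance at lag $d_\lambda$ would separate $\rho=\lambda$ from $\rho\le\lambda-\epsilon$, but it may be far too small to measure. We extrapolate it from the first $h_\lambda$ lags. Let $\mathrm{Ch}_j$ be the $j$th Chebyshev polynomial, and let $R$ be a sum of $d_\lambda$ independent uniform signs. Define

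$$f_\lambda(z)=E\big[\mathrm{Ch}_{|R|}(z/\lambda)\,\mathbb 1(|R|\le h_\lambda)\big]=\sum_jf_{\lambda,j}z^j,\qquad \Phi(\lambda)=\sum_jf_{\lambda,j}\,\bar{\mathbf 1}^\top\hat{\boldsymbol\Gamma}_j\bar{\mathbf 1},$$

$$\hat\rho_{\rm sum}=\sup\big(\{\epsilon\}\cup\{\lambda\in[\epsilon,1]:\Phi(\lambda)\ge p^{-5\beta/2}\}\big).$$

*Proposition 3:* Let $p$ be large, $\beta\le1/100$ and $p^\beta\ge\log p$. On the event (1), $\hat\rho_{\rm sum}\le\rho+\epsilon$. If $\|\mathbf v_*\|_1^2\ge p^{1-2\beta}$, then also $\hat\rho_{\rm sum}\ge\rho$.

For the lower bound we use networks with hidden groups. A *template* is a symmetric nonnegative $n\times n$ matrix $\mathbf W$ with row sums at most one. Let $m=\lfloor p/n\rfloor$, and choose disjoint groups $G_1,\dots,G_n$ of $m$ nodes each, uniformly at random. Set

$$a_{ij}=\frac\alpha mW_{zz'}\quad(i\in G_z,\ j\in G_{z'}),\qquad \mathbf c=\tfrac12(\mathbf 1-\mathbf A\mathbf 1), \tag{3}$$

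and leave the remaining nodes isolated. For $0<\alpha\le1-2\eta$ these parameters belong to $\Theta_\eta^{\rm s}$, and $\rho(\mathbf A)=\alpha\rho(\mathbf W)$. Let $\bar P_{\mathbf W}$ be the law of the stationary trajectory, averaged over the groups.

*Proposition 4:* There is $\alpha_0>0$ with the following property. Let $p$ be large, and let $M$ be odd with $60\le M\le\log^2p$. There are templates $\mathbf W_0,\mathbf W_1$ of a common size $n\le2^{12}Mp^{12/M}$ with

$$\rho(\mathbf W_0)=1,\qquad \rho(\mathbf W_1)\le1-\frac1{42M^2},$$

such that $\|\bar P_{\mathbf W_0}-\bar P_{\mathbf W_1}\|_{\rm TV}\le1/2$ whenever

$$\alpha\le\alpha_0\quad\text{and}\quad \alpha^2(T+\log p)\,n^3\le\alpha_0\,p. \tag{4}$$

Together, the four propositions determine the minimax risk.

**Theorem 1:** There are constants $c,C,C_0$, depending only on $\eta$, such that the following hold for large $p$.

(i) Let $1\le T\le p/\log^{C_0}p$ and $\beta=1-\log T/\log p$. Then

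$$c\beta^2\le\mathcal R(p,T)\le C\beta^2 .$$

Moreover, there is an estimator that satisfies $\rho\le\hat\rho\le\rho+10^4\beta^2$ with probability at least $1-2/p$, for every parameter in $\Theta^{\rm s}_\eta$ and every initial law.

(ii) Let $T\ge p$. Then

$$\frac{c}{\log^{7/2}p}\sqrt{\frac pT}\ \le\ \mathcal R(p,T)\ \le\ C\sqrt{\frac pT}\,\log T .$$

*Proof:* Choose $C_0\ge11$ with $c_0(C_0/2-1)\ge3$. In case (i) we then have $1/\log p\le\beta\le1$.

For the upper bound in (i), take $\hat\rho=1$ if $\beta>1/100$. Otherwise take $s=\lceil p^{1-2\beta}\rceil$ and $\hat\rho=\max\{\hat\rho_{\rm loc},\hat\rho_{\rm sum}\}$. Since $\Delta_s\le C(\log p)^{1-C_0/2}$, the error term in Proposition 2 is at most $\log^{-2}p\le\beta^2$. On the event (1), both estimators are therefore at most $\rho+10^4\beta^2$. Whatever the value of $\|\mathbf v_*\|_1$, one of them is at least $\rho$. The complement of (1) contributes at most $2/p$ to the risk.

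The upper bound in (ii) is trivial if $\Delta_p>1$. Otherwise it follows from Propositions 1 and 2 with $s=p$.

For the lower bounds, Proposition 4 and Le Cam's two-point inequality give $\mathcal R(p,T)\ge\alpha/(168M^2)$ whenever (4) holds. In case (i), take $\alpha=\alpha_0$ and let $M$ be the least odd integer that is at least $60/\beta$. Then $M\le62/\beta$ and $n\le Cp^{\beta/5}\log p$. Hence

$$(T+\log p)\,n^3/p\le Cp^{-2\beta/5}\log^4p\le C\log^{-2/5}p,$$

and (4) holds for large $p$. In case (ii), let $M$ be the least odd integer that is at least $\log p$. Then $n\le C\log p$, and (4) holds with $\alpha=c\sqrt{p/(T\log^3p)}$. ∎

The risk is nonincreasing in $T$. So for each small fixed $\epsilon>0$ and all sufficiently large $p$, the least $T$ with $\mathcal R(p,T)\le\epsilon$ lies between $p^{1-C\sqrt\epsilon}$ and $p^{1-c\sqrt\epsilon}$. Since the estimator in (i) errs upward, Lemma 1 also turns it into a confidence bound $r_k\le p\hat\rho^{\,k}$ that holds for all $k$ simultaneously.

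Several ingredients of the proof come from earlier work. Combining a search statistic with a sum statistic is familiar from submatrix detection [14], and the polynomial $f_\lambda$ is the approximation to a monomial from [15], [16]. The closest precedent for the quadratic rate is due to Anari, Oveis Gharan, Saberi and Srivastava [17]. They approximate the largest root of a polynomial from its leading coefficients, using Chebyshev polynomials and, for lower bounds, graphs of large girth. Their observer sees only power sums. Here the observer sees the entire trajectory, so matching moments is not enough.

We instead write an edge switch as a change of signs, as in the theory of 2-lifts [18]. The likelihood ratio then becomes a boundary effect in an Ising model on the hidden group labels. We bound this effect using the Gaussian smoothing of [19] and exponential weights in the manner of [20].

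*Remark:* Theorem 1 fails on the directed class $\Theta_\eta$, by the usual sensitivity of a Jordan block. Let $\alpha=1-2\eta$ and $c_i=\eta$, and let $a_{i+1,i}=\alpha$ be the only nonzero weights. Then $\rho=0$ and $r_p=0$. Adding the weight $a_{1p}=\alpha2^{-p}$ raises $\rho$ to $\alpha/2$ and changes each transition law by at most $2^{-p}$ in total variation. Couple the two chains from time $-p$, starting from the stationary law of the second. Their stationary trajectories differ with probability at most $(T+p)2^{-p}$. The risk therefore stays bounded away from zero for $T\le2^{p-2}$.

## IV. Conclusion

The forgetting rate of an undirected BAR network can be estimated to a fixed accuracy $\epsilon$ from $p^{1-\Theta(\sqrt\epsilon)}$ observations, and the order of the saving in the exponent is optimal. The result is statistical: (2) is a nonconvex search, and we do not know whether a polynomial-time estimator achieves the same rate. We have not treated negative weights, for which the proof of Proposition 3 breaks down.

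## Appendix

We use the following standard facts from [21]. The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The norm of a bilinear form is at most twice its largest absolute value on a pair of such nets.

### A. Proof of Proposition 1

We use a blocking argument, as in [3]. Let $k_0=\lceil2\log(pT)/\eta\rceil$, so that $r_{k_0}\le(pT)^{-3}$ by Lemma 1. Divide the trajectory into $2N$ consecutive stretches of $k_0+L$ steps, where $N=\lfloor T/(2k_0+2L)\rfloor$. The assumption $\Delta_s\le1$ gives $N\ge cT/\log(pT)$.

Let $\mathbf X^{(w)}(0),\dots,\mathbf X^{(w)}(L)$ be the last $L+1$ states of stretch $w$. The joint law of these windows is within total variation distance $2Nr_{k_0}\le1/(pT)$ of the law of independent stationary windows. We work under the latter law. Define

$$\mathbf Y_w(j)=\frac{\mathbf X^{(2w-1)}(j)-\mathbf X^{(2w)}(j)}{\sqrt2},\qquad \hat{\boldsymbol\Gamma}_j=\frac1N\sum_{w=1}^N\mathbf Y_w(j)\mathbf Y_w(0)^\top .$$

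Then $E\hat{\boldsymbol\Gamma}_j=\boldsymbol\Gamma_j$. For unit vectors $\mathbf u,\mathbf v$, each summand of $\mathbf v^\top\hat{\boldsymbol\Gamma}_j\mathbf u$ is a product of two sub-Gaussian variables, by Lemma 2(c). Bernstein's inequality gives

$$P\big(|\mathbf v^\top(\hat{\boldsymbol\Gamma}_j-\boldsymbol\Gamma_j)\mathbf u|>t\big)\le2e^{-cNt^2},\qquad 0<t\le1 .$$

Apply this with $t=\Delta_1$ to $\mathbf u=\mathbf v=\bar{\mathbf 1}$. Apply it also with $t=\Delta_s/8$ to all pairs of points from $1/4$-nets of the unit spheres of the $s$-dimensional coordinate subspaces. There are at most $(9p)^{2s}$ such pairs. For large $C_1$, the total failure probability over $j\le L$ is at most $1/(pT)$.

Outside this event, the error is at most $\Delta_s/4$ for every pair of $s$-sparse unit vectors. Now sort the entries of $\mathbf v\in\mathcal K_s$ by magnitude and split them into blocks of size $s$. This writes $\mathbf v$ as a sum of $s$-sparse vectors whose norms total at most $\|\mathbf v\|+\|\mathbf v\|_1/\sqrt s\le2$. Bilinearity gives (1). ∎

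### B. Proof of Proposition 2

By Lemma 2(a), $\boldsymbol\Gamma_1-\lambda\boldsymbol\Gamma_0=(\mathbf A-\lambda\mathbf I)\boldsymbol\Sigma$. If $\mathbf v_*\in\mathcal K_s$, the pair $(\rho,\mathbf v_*)$ therefore satisfies (2), and $\hat\rho_{\rm loc}\ge\rho$.

Conversely, if $(\lambda,\mathbf v)$ satisfies (2), then

$$|\mathbf v^\top(\mathbf A-\lambda\mathbf I)\boldsymbol\Sigma\mathbf u|\le4\Delta_s\qquad\forall\,\mathbf u\in\mathcal K_s .$$

Let $\mathbf F=\mathbf I-\eta\boldsymbol\Sigma$. By Lemma 2, $\|\mathbf F\|\le1-\eta^2/2$ and $\|\mathbf F\|_{1\to1}\le2$. For an integer $q\ge0$, the vector $\mathbf u=\eta\sum_{j<q}\mathbf F^j\mathbf v$ lies in $2^q\mathcal K_s$ and satisfies $\boldsymbol\Sigma\mathbf u=\mathbf v-\mathbf F^q\mathbf v$. Hence

$$\lambda\le\mathbf v^\top\mathbf A\mathbf v+4\cdot2^q\Delta_s+2(1-\eta^2/2)^q .$$

Symmetry gives $\mathbf v^\top\mathbf A\mathbf v\le\rho$, and the claim follows with $q=\lceil\frac12\log_2(1/\Delta_s)\rceil$.

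When $s=p$, the set $\mathcal K_s$ is the unit ball. We can then use $\mathbf u=\boldsymbol\Sigma^{-1}\mathbf v$, which has norm at most $2/\eta$, and obtain $\lambda\le\rho+8\Delta_p/\eta$. ∎

### C. Proof of Proposition 3

Since $\Lambda\ge1$ and $\lambda\ge\epsilon$, we have $4\Lambda\lambda/\epsilon\le d_\lambda\le6\Lambda\lambda/\epsilon$. The identity $\cos^{d_\lambda}\phi=E\cos(R\phi)$ and Hoeffding's inequality give

$$\sup_{|z|\le\lambda}|f_\lambda(z)-(z/\lambda)^{d_\lambda}|\le2e^{-h_\lambda^2/(2d_\lambda)}\le2p^{-3\beta}.$$

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathrm{Ch}_j$ sum to at most $3^j$. Also $\sqrt\lambda\log(3/\lambda)\le1.3$ on $(0,1]$. Therefore

$$\sum_j|f_{\lambda,j}|\le(3/\lambda)^{h_\lambda}\le p^{0.08}.$$

For large $p$ we have $\Delta_1\le p^{-0.4}$, so on the event (1) the statistic $\Phi(\lambda)$ is within $p^{-3\beta}$ of $\bar{\mathbf 1}^\top f_\lambda(\mathbf A)\boldsymbol\Sigma\bar{\mathbf 1}$. Consequently, for every $\lambda\in[\max(\rho,\epsilon),1]$,

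$$\big|\Phi(\lambda)-\bar{\mathbf 1}^\top(\mathbf A/\lambda)^{d_\lambda}\boldsymbol\Sigma\bar{\mathbf 1}\big|\le(1+2/\eta)\,p^{-3\beta}. \tag{5}$$

If $\lambda\ge\rho+\epsilon$, the quadratic form in (5) is at most $\eta^{-1}(1-\epsilon/\lambda)^{d_\lambda}\le\eta^{-1}p^{-4\beta}$. Since $p^\beta\ge\log p$ is large, $\Phi(\lambda)<p^{-5\beta/2}$. This proves $\hat\rho_{\rm sum}\le\rho+\epsilon$.

Now suppose that $\|\mathbf v_*\|_1^2\ge p^{1-2\beta}$. We may assume $\rho\ge\epsilon$. Then

$$\bar{\mathbf 1}^\top(\mathbf A/\rho)^{d_\rho}\boldsymbol\Sigma\bar{\mathbf 1}\ \ge\ \frac\eta2\,\bar{\mathbf 1}^\top(\mathbf A/\rho)^{d_\rho}\bar{\mathbf 1}\ \ge\ \frac\eta2(\bar{\mathbf 1}^\top\mathbf v_*)^2\ \ge\ \frac\eta2\,p^{-2\beta}.$$

The first inequality uses the entrywise nonnegativity of $\mathbf A$ and of $\boldsymbol\Sigma-\frac\eta2\mathbf I$. The second uses that $d_\rho$ is even, and the third uses $\mathbf v_*\ge0$. By (5), $\Phi(\rho)\ge p^{-5\beta/2}$, so $\hat\rho_{\rm sum}\ge\rho$. ∎

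### D. Proof of Proposition 4

We construct a sequence of templates from $\mathbf W_0$ to $\mathbf W_1$, and show that consecutive templates produce nearly the same law.

*1) The templates.* Given a 3-regular graph, replace each edge by a path of $M$ edges, and call the middle edge of each path *central*. Call the original vertices *branch vertices*. Give every edge weight $1/3$, and give every new vertex a loop of weight $1/3$. All row sums then equal one. Let $\mathbb T$ be the result of this construction for the infinite 3-regular tree.

Let $\ell=\lceil\log_2p\rceil$, and fix a central edge $v_0v_1$ of $\mathbb T$. The *depth* of a vertex is its distance from $\{v_0,v_1\}$. Let $\mathcal B$ be the weighted subtree induced by the vertices of depth at most $\ell+2$, and let $\mathbf B$ be its weight matrix. The *left* and *right* halves of $\mathcal B$ are the sides of $v_0$ and $v_1$, respectively.

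Suppose that a template contains two disjoint copies of $\mathcal B$, with vertices $v^+$ and $v^-$. A *switch* replaces the edges $v_0^+v_1^+$ and $v_0^-v_1^-$ by $v_0^+v_1^-$ and $v_0^-v_1^+$.

By [22], for every $g\ge3$ there is a 3-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices. Take $g=\max\{3,\lceil(2\ell+7)/M\rceil\}$, and let $\mathcal S$ be the weighted subdivision of this graph. Let $\mathbf W_0$ be the disjoint union of $\mathcal S$ and one spare copy of $\mathcal B$ for each central edge of $\mathcal S$. Then $\rho(\mathbf W_0)=1$. There are at most $3\cdot2^g$ central edges, and $|\mathcal B|\le2(\ell+3)2^g\le gM2^g$. For large $p$ it follows that

$$n\le3\cdot2^gM(1+g2^g)\le M2^{4g}\le2^{12}Mp^{12/M}\le p^{1/4}.$$

Switch each central edge of $\mathcal S$ in turn with the edge $v_0v_1$ of its spare copy. A switch cuts the edge and attaches one half of $\mathcal B$ to each endpoint. It creates no cycle and preserves the spacing of the branch vertices. In an attached half, only the vertices of depth $\ell+2$ lack neighbors that they would have in $\mathbb T$, and these are at distance $\ell+3$ from $\mathcal S$. Every cycle has length at least $gM\ge2\ell+7$. The neighborhood of the next central edge is therefore still a copy of $\mathcal B$, and every switch is well defined.

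After at most $n$ switches we reach a template $\mathbf W_1$ whose components are finite subtrees of $\mathbb T$. Every template along the way has at most three nonzero entries in each row.

To bound $\rho(\mathbf W_1)$, let $\varphi$ be finitely supported on $\mathbb T$, and let $\mathcal E$ be the sum of its squared differences over all edges. The adjacency operator of the 3-regular tree has norm $2\sqrt2$. Applying Cauchy–Schwarz along each path gives

$$M\mathcal E\ge(3-2\sqrt2)\sum_{u\ \rm branch}\varphi(u)^2\ge\frac16\sum_{u\ \rm branch}\varphi(u)^2 .$$

Orient the paths toward a fixed end of the tree. This partitions the vertices into segments of $M$ vertices, one starting at each branch vertex. A second use of Cauchy–Schwarz gives

$$\|\varphi\|^2\le2M\sum_{u\ \rm branch}\varphi(u)^2+2M^2\mathcal E\le14M^2\mathcal E .$$

The quadratic form of $\mathbf I-\mathbf W_{\mathbb T}$ at $\varphi$ equals $\mathcal E/3$. Hence $\rho(\mathbf W_1)\le1-1/(42M^2)$.

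*2) A quadratic approximation of the log-likelihood.* Put $\mathbf x(k)=2\mathbf X(k)-\mathbf 1$. Under (3), $\mathbf x(k+1)$ has conditional mean $\mathbf A\mathbf x(k)$. Start the chain from the uniform law, run it for $T'=T+\lceil\log p\rceil$ steps, and call the resulting law $P_{\mathbf A}$. If $\alpha_0\le e^{-2}$, Lemma 1 shows that the last $T+1$ states are within total variation distance $1/p$ of a stationary trajectory. It is therefore enough to compare mixtures of the laws $P_{\mathbf A}$. Set $\theta=\alpha^2T'/m$. By (4),

$$n^2\theta\le4\alpha_0. \tag{6}$$

Let $\boldsymbol\xi(0)=\mathbf x(0)$ and $\boldsymbol\xi(k)=\mathbf x(k)-\mathbf A\mathbf x(k-1)$. For deterministic vectors $\mathbf u_k$,

$$\sum_k\mathbf u_k^\top\mathbf x(k)=\sum_j\mathbf w_j^\top\boldsymbol\xi(j),\qquad \mathbf w_j=\sum_{k\ge j}\mathbf A^{k-j}\mathbf u_k .$$

Since $\|\mathbf A\|\le1/2$, we have $\sum_j\|\mathbf w_j\|^2\le4\sum_k\|\mathbf u_k\|^2$. Hoeffding's lemma yields

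$$E\exp\Big(\sum_k\mathbf u_k^\top\mathbf x(k)\Big)\le\exp\Big(2\sum_k\|\mathbf u_k\|^2\Big). \tag{7}$$

Define a measure on trajectories by

$$Q_{\mathbf A}(\mathbf x)=2^{-p(T'+1)}\exp\sum_{k<T'}\Big(\mathbf x(k+1)^\top\mathbf A\mathbf x(k)-\tfrac12\|\mathbf A\mathbf x(k)\|^2\Big).$$

*Lemma 3:* $Q_{\mathbf A}$ has total mass at most one, and $\|P_{\mathbf A}-Q_{\mathbf A}\|_1\le Cn\theta$.

*Proof:* Let $\mathbf y=\mathbf A\mathbf x(k)$, so $|y_i|\le\alpha$. The transition measure of $Q_{\mathbf A}$ is the product law with means $\tanh y_i$, multiplied by

$$\prod_ie^{-y_i^2/2}\cosh y_i\in\Big[1-\tfrac1{12}\sum_iy_i^4,\ 1\Big].$$

The relative entropy between the product laws with means $y_i$ and $\tanh y_i$ is at most $C\sum_iy_i^6$. By Pinsker's inequality, the two transition measures differ in $\ell_1$ by at most $C\sum_iy_i^4+C(\sum_iy_i^6)^{1/2}$.

At most $nm$ rows of $\mathbf A$ are nonzero, and $\|\mathbf a_i\|^2\le\alpha^2/m$. By (7), the expected difference under $P_{\mathbf A}$ is at most $Cn\alpha^2/m$. Now replace the $T'$ transitions one at a time, starting with the last. The transitions already replaced have mass at most one, so the errors add up to at most $Cn\theta$. ∎

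*3) Norm bounds for the data.* For a set of nodes $I$, let $\mathbf x_I$ be the $(T'+1)\times|I|$ matrix of their observations. Let $\mathbf S$ be the time shift, with $(\mathbf S\mathbf w)_0=0$ and $(\mathbf S\mathbf w)_k=w_{k-1}$.

*Lemma 4:* With $P_{\mathbf A}$-probability at least $1-Cn^2e^{-m}$, all sets $I,I'$ that are unions of at most two groups satisfy

$$\|\mathbf x_I\|^2\le C(T'+m),\qquad \|\mathbf x_I^\top\mathbf S\mathbf x_{I'}\|\le C\sqrt{m(T'+m)}+C\alpha(T'+m). \tag{8}$$

*Proof:* It suffices to treat single groups. The first bound follows from (7) and a union bound over $9^{T'+1+m}$ pairs of net points. Write it as $\|\mathbf x_I\|^2\le V$.

For unit vectors $\mathbf u,\mathbf u'$ supported on $I,I'$, the bilinear form in the second bound is

$$\sum_{k<T'}\big(\mathbf u^\top\boldsymbol\xi(k+1)\big)\big(\mathbf u'^\top\mathbf x(k)\big)+\sum_{k<T'}\big((\mathbf A\mathbf u)^\top\mathbf x(k)\big)\big(\mathbf u'^\top\mathbf x(k)\big).$$

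The vector $\mathbf A\mathbf u$ has norm at most $\alpha$ and is supported on at most three groups. When the first bound holds for all groups, the second sum is therefore at most $C\alpha V$ in absolute value.

The first sum is a martingale whose increments are conditionally sub-Gaussian with variance proxies $(\mathbf u'^\top\mathbf x(k))^2$. By the exponential supermartingale inequality, the probability that it exceeds $t$ in absolute value while $\|\mathbf x_{I'}\|^2\le V$ is at most $2e^{-t^2/(2V)}$. Take $t=C\sqrt{mV}$, and use a union bound over $9^{2m}$ pairs of net points and $n^2$ pairs of groups. ∎

*4) Decay of boundary effects.* Call a sign vector *balanced* if its entries sum to zero.

*Lemma 5:* Let $\boldsymbol\tau=(\boldsymbol\tau_v)$ consist of finitely many independent blocks, each uniform on the balanced vectors in $\{\pm1\}^{2m}$. Give each block an integer height $\mathrm{ht}(v)$. Let $\mathbf J$ be symmetric with $\|\mathbf J\|\le1/100$, and suppose that $\mathbf J_{vv'}=0$ whenever $|\mathrm{ht}(v)-\mathrm{ht}(v')|>2$. Define

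$$Z(\mathbf h)=E\exp\big(\tfrac12\boldsymbol\tau^\top\mathbf J\boldsymbol\tau+\mathbf h^\top\boldsymbol\tau\big),\qquad \|\mathbf y\|_*^2=\sum_v4^{\mathrm{ht}(v)}\|\mathbf y_v\|^2 .$$

Then $\|\nabla\log Z(\mathbf h)-\nabla\log Z(\mathbf h')\|_*\le4\|\mathbf h-\mathbf h'\|_*$ for all $\mathbf h,\mathbf h'$.

*Proof:* Let $\psi(\mathbf y)=\log Ee^{\mathbf y^\top\boldsymbol\tau}$, which is a sum over blocks. Under any exponential tilt, two distinct spins of one block have nonpositive covariance. Indeed, this is the inequality $e_{m-2}e_m\le e_{m-1}^2$ for the elementary symmetric polynomials in the weights $e^{2y_i}$ of the other spins, which follows from Newton's inequalities. The rows of the covariance matrix sum to zero and its diagonal entries are at most one, so its norm is at most $2$. Thus $\nabla\psi$ is 2-Lipschitz on each block, and hence in $\|\cdot\|_*$.

Let $\mathbf K=\mathbf J+\mathbf I/50$. It is positive definite, with $\|\mathbf K\|\le0.03$. The part of $\mathbf K$ that raises the height by $j$ has operator norm at most $2^j\|\mathbf K\|$ with respect to $\|\cdot\|_*$. Summing over $|j|\le2$ gives $\|\mathbf K\mathbf y\|_*\le\frac14\|\mathbf y\|_*$.

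Since $\|\boldsymbol\tau\|$ is constant, $Z(\mathbf h)$ is a constant multiple of the mean of $e^{\psi}$ under $N(\mathbf h,\mathbf K)$. Hence $\nabla\log Z(\mathbf h)=\int\nabla\psi\,d\nu_{\mathbf h}$, where $\nu_{\mathbf h}$ is the probability measure proportional to $e^\psi N(\mathbf h,\mathbf K)$. This measure is stationary for the Langevin diffusion

$$d\mathbf y_t=\big(\mathbf h-\mathbf y_t+\mathbf K\nabla\psi(\mathbf y_t)\big)\,dt+(2\mathbf K)^{1/2}d\mathbf b_t ,$$

where $\mathbf b_t$ is a standard Brownian motion. Run the stationary diffusions for $\mathbf h$ and $\mathbf h'$ with the same Brownian motion. Their difference $\mathbf z_t$ satisfies, for almost every $t$,

$$\frac d{dt}\|\mathbf z_t\|_*\le\|\mathbf h-\mathbf h'\|_*-\tfrac12\|\mathbf z_t\|_* .$$

Therefore $\limsup_{t\to\infty} E\|\mathbf z_t\|_*\le2\|\mathbf h-\mathbf h'\|_*$. The Lipschitz bound on $\nabla\psi$ completes the proof. ∎

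*5) The cost of one switch.* Let $\mathbf W'$ be obtained from $\mathbf W$ by one switch. Call $v\in\mathcal B$ *inner* if its depth is at most $\ell$, and *outer* otherwise. Let $I_v=G_{v^+}\cup G_{v^-}$, and let $\boldsymbol\tau_v\in\{\pm1\}^{I_v}$ record which of the two groups contains each node.

Let $\omega$ consist of all group memberships, except that for inner $v$ only the union $I_v$ is given. The law of $\omega$ is the same for both templates. Given $\omega$, the inner blocks $\boldsymbol\tau_v$ are independent and uniform on the balanced vectors. Define

$$P_{\mathbf W}(\omega,\mathbf x)=\Pr(\omega)\,E[P_{\mathbf A}(\mathbf x)\mid\omega],\qquad Q_{\mathbf W}(\omega,\mathbf x)=\Pr(\omega)\,E[Q_{\mathbf A}(\mathbf x)\mid\omega].$$

Let $\mathbf U_z=\mathbf x_{G_z}\mathbf 1/\sqrt m$, and stack these vectors into $\mathbf U$. The exponent in $Q_{\mathbf A}$ equals $\frac12\mathbf U^\top\mathbf H_{\mathbf W}\mathbf U$, where

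$$\mathbf H_{\mathbf W}=\alpha\,\mathbf W\otimes(\mathbf S+\mathbf S^\top)-\alpha^2\,\mathbf W^2\otimes\mathbf S^\top\mathbf S .$$

Put $\mathbf f_v=(\mathbf e_{v^+}-\mathbf e_{v^-})/\sqrt2$. We have an orthogonal decomposition

$$\mathbf U=\mathbf U^\perp+\sum_{v\ \rm inner}\mathbf f_v\otimes\frac{\mathbf x_{I_v}\boldsymbol\tau_v}{\sqrt{2m}},$$

in which $\mathbf U^\perp$ is a function of $(\omega,\mathbf x)$. For inner $v$ and $j=1,2$, we have $\mathbf W^j\mathbf f_v=\sum_{v'}(\mathbf B^j)_{v'v}\mathbf f_{v'}$. The same identity holds for $\mathbf W'$ with $\mathbf B$ replaced by $\mathbf D\mathbf B\mathbf D$, where $\mathbf D$ now denotes the change of sign on the right half.

Moreover, $\mathbf W-\mathbf W'=\frac23(\mathbf f_{v_0}\mathbf f_{v_1}^\top+\mathbf f_{v_1}\mathbf f_{v_0}^\top)$. Both $\mathbf W-\mathbf W'$ and $\mathbf W^2-\mathbf W'^2$ therefore have range in the span of the inner $\mathbf f_v$. It follows that the number $\kappa=\frac12(\mathbf U^\perp)^\top\mathbf H_{\mathbf W}\mathbf U^\perp$ is the same for the two templates.

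Define a symmetric block matrix, indexed by $\mathcal B$, by

$$\tilde{\mathbf J}_{vv'}=\frac1{2m}\,\mathbf x_{I_v}^\top\big[\alpha B_{vv'}(\mathbf S+\mathbf S^\top)-\alpha^2(\mathbf B^2)_{vv'}\mathbf S^\top\mathbf S\big]\mathbf x_{I_{v'}} .$$

Let $\mathbf J$ be its restriction to the inner blocks, and let $\boldsymbol\tau$ collect the inner spins. For inner $v$, let $(\mathbf h_{\rm L})_v=\sum_{v'}\tilde{\mathbf J}_{vv'}\boldsymbol\tau_{v'}$, with the sum taken over the outer vertices of the left half. Define $\mathbf h_{\rm R}$ in the same way from the right half. The quantities $\mathbf J,\mathbf h_{\rm L},\mathbf h_{\rm R}$ depend only on $(\omega,\mathbf x)$. The exponents for $\mathbf W$ and $\mathbf W'$ are, respectively,

$$\kappa+\tfrac12\boldsymbol\tau^\top\mathbf J\boldsymbol\tau+(\mathbf h_{\rm L}+\mathbf h_{\rm R})^\top\boldsymbol\tau\quad\text{and}\quad \kappa+\tfrac12(\mathbf D\boldsymbol\tau)^\top\mathbf J(\mathbf D\boldsymbol\tau)+(\mathbf h_{\rm L}-\mathbf h_{\rm R})^\top\mathbf D\boldsymbol\tau .$$

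The vector $\mathbf D\boldsymbol\tau$ has the same law as $\boldsymbol\tau$, and $Z$ is an even function. Hence

$$\log\frac{Q_{\mathbf W}(\omega,\mathbf x)}{Q_{\mathbf W'}(\omega,\mathbf x)}=\log\frac{Z(\mathbf h_{\rm L}+\mathbf h_{\rm R})}{Z(\mathbf h_{\rm L}-\mathbf h_{\rm R})}=\int_{-1}^1\mathbf h_{\rm R}^\top\big[\nabla\log Z(\mathbf h_{\rm L}+t\mathbf h_{\rm R})-\nabla\log Z(t\mathbf h_{\rm R})\big]dt. \tag{9}$$

Let $\mathcal G$ be the set of pairs $(\omega,\mathbf x)$ for which (8) holds for all the sets $I_v$, $v\in\mathcal B$. The matrices $\mathbf B$ and $\mathbf B^2$ have row sums at most one. On $\mathcal G$, summing the norms of the blocks along each row therefore gives

$$\|\tilde{\mathbf J}\|\le C\sqrt{\alpha^2+\theta}+C(\alpha^2+\theta)\le\frac1{100},$$

by (6), provided that $\alpha_0$ is small. In particular, $\|\mathbf h_{\rm L}\|$ and $\|\mathbf h_{\rm R}\|$ are at most $\sqrt p/100$.

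Let $\mathrm{ht}(v)$ be minus the depth of $v$ on the left half, and one plus the depth on the right half. Then $\tilde{\mathbf J}$ couples only heights that differ by at most two. So $\mathbf h_{\rm L}$ is supported on heights at most $1-\ell$, and $\mathbf h_{\rm R}$ on heights at least $\ell$. By Lemma 5, the absolute value of (9) on $\mathcal G$ is at most

$$2\cdot2^{-\ell}\|\mathbf h_{\rm R}\|\cdot4\cdot2^{1-\ell}\|\mathbf h_{\rm L}\|\le p\,4^{-\ell}\le1/p .$$

Since $Q_{\mathbf W}$ has mass at most one, $\sum_{\mathcal G}|Q_{\mathbf W}-Q_{\mathbf W'}|\le2/p$. Applying Lemmas 3 and 4 to both templates gives

$$\|P_{\mathbf W}-P_{\mathbf W'}\|_1\le C\big(n\theta+n^2e^{-m}+1/p\big).$$

*6) Summing over the switches.* Summing over $\omega$ gives the same bound for the laws of the trajectory alone. Add this bound over the at most $n$ switches, and include the error from the uniform start. Using (6), $n\le p^{1/4}$ and $m\ge\sqrt p$, we obtain

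$$\|\bar P_{\mathbf W_0}-\bar P_{\mathbf W_1}\|_{\rm TV}\le C\big(n^2\theta+n^3e^{-m}+n/p\big)\le C\alpha_0+Cp^{-3/4}.$$

This is at most $1/2$ when $\alpha_0$ is small and $p$ is large. ∎
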